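\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cv}{\mathcal C_{\rm viol}}
\newcommand{\Cg}{\mathcal C_{\rm gap}}
\newcommand{\Cd}{\mathcal C_{\rm dup}}
\newcommand{\Rv}{R_{\rm viol}}
\newcommand{\Rg}{R_{\rm gap}}

\title{Exact Bayes Regret of Multi-Objective Bandits:\\ Violations, Gaps \& the Price of Learning the Pareto Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
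\maketitle

\begin{abstract}
We determine the optimal Bayesian regret of multi-objective bandits, including its leading constant, and the additional regret needed to learn the Pareto set. The model has a fixed number of arms, $d\ge2$ objectives with conditionally independent exponential-family rewards, and any prior with a positive continuous density on a compact box. No separation condition is imposed. The learner plays $T$ rounds and then names the Pareto set with error probability at most $\eps$. Errors of smaller order than $T^{-1/2}$ are impossible, and our results cover every $\eps$ with $\eps\sqrt T\to\infty$, including the unconstrained case $\eps=1$. We first consider the expected number of dominated pulls. Its minimum is asymptotic to $A\log^2T+B/\eps$ for two objectives and to $A\log T+B/\eps$ for three or more. We then consider gap-based Pareto regret, whose minimum is asymptotic to $A'\log T+B'\log^2(1/\eps)$ for every $d\ge2$. The constants are explicit integrals of the prior, apart from a universal factor in $B$ given by a Brownian stopping problem. The unconstrained optima are attained without knowing the prior, whereas Pareto Thompson Sampling makes $\Omega(\sqrt T)$ dominated pulls. Thus a second objective removes a logarithm from Lai's classical $\log^2T$ law, and learning the Pareto set at a polynomial rate requires polynomially many violations.
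\end{abstract}

\section{Introduction}

A treatment is judged by both efficacy and toxicity, and a recommendation by its value to several parties. Multi-objective bandits model repeated decisions of this kind by letting each arm return a vector of rewards \citep{drugan}. An arm is Pareto optimal if no other arm improves one of its mean rewards without lowering another. The learner has two goals. It should avoid dominated arms while it experiments, and it should find the whole Pareto set, so that a trade-off can be chosen afterwards.

Most earlier work treats these goals on a fixed instance. Pareto regret is studied by \citet{drugan}, \citet{xu} and \citet{guan}. The last of these observes that one certified Pareto-optimal arm suffices, and bounds the regret by $O(K\log T/g^\dagger)$, where $K$ is the number of arms and $g^\dagger$ is the largest lead of an arm in a single objective. Identification of the Pareto set is studied by \citet{auer} and \citet{crepon}, and jointly with regret, up to logarithmic factors, by \citet{kim}. The Bayesian problem was recently taken up by \citet{elahi}, who ask how much of the environment a low-regret learner has to resolve. They consider gap-based regret and Pareto-violation regret, which counts dominated pulls. For categorical rewards with Dirichlet priors they prove gap regret $O(\sqrt{T\log T})$, violation regret $\widetilde O(T^{3/4})$ and set error $\widetilde O(T^{-1/4})$. They also obtain $O(\sqrt T)$ violations under a separation assumption. These results leave open the optimal rates and whether the two goals conflict.

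With one objective much more is known. \citet{lai87} showed that the optimal Bayes regret under a smooth prior is asymptotic to an explicit multiple of $\log^2T$. Bayesian sequential tests of a sign were analyzed through Brownian stopping problems by \citet{chernoff}, \citet{bickel} and \citet{lai88}. Identifying the best arm with Bayesian error $\eps$ takes $\widetilde\Theta(1/\eps)$ samples \citep{jang}; see \citet{shape} for more general priors. Frequentist trade-offs between regret and identification are studied by \citet{degenne}, \citet{zhong} and \citet{qin}.

We solve the Bayesian multi-objective problem to first order, for both goals at once. The answer comes from a geometric distinction that is absent with scalar rewards. The Pareto set is hard to determine as soon as two arms nearly tie in \emph{one} objective, which at distance $r$ has prior probability of order $r$. A single Pareto-optimal arm is hard to find only if there are near ties in \emph{all} objectives, which has probability of order $r^d$. Our contributions are the following.
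\begin{itemize}
\item For Pareto-violation regret, we find the exact asymptotic frontier between regret and set error (Theorem~\ref{thm:viol}). The optimal regret has order $\log^2T$ for $d=2$ and $\log T$ for $d\ge3$. Recovering the set with error $\eps$ adds a term proportional to $1/\eps$.
\item For gap-based Pareto regret, we find the corresponding frontier (Theorem~\ref{thm:gap}). The optimal regret has order $\log T$ for all $d\ge2$, and recovery adds a term proportional to $\log^2(1/\eps)$. The two theorems determine how accurately a regret-optimal policy can know the Pareto set (Corollary~\ref{cor}).
\item We show that Pareto Thompson Sampling has violation regret $\Omega(\sqrt T)$, and that the separation assumptions giving sublinear regret in \citet{elahi} fail for every prior in our class (Proposition~\ref{prop:ts}). Up to constant factors, our upper bounds extend to all bounded rewards, with arbitrary dependence between objectives (Proposition~\ref{prop:robust}).
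\end{itemize}

\section{Problem Setup and Preliminaries}

There are $K\ge2$ arms and $d\ge2$ objectives. Let $(\nu_x)$ be a one-parameter natural exponential family indexed by its mean, such as the Bernoulli, Poisson or unit-variance Gaussian family. Write $V(x)$ for the variance of $\nu_x$ and $\kl(x,y)=\mathrm{KL}(\nu_x\|\nu_y)$. Fix a nondegenerate compact interval $I$ in the interior of the range of means. The mean matrix $\mu=(\mu_{aj})\in\Theta=I^{K\times d}$ is drawn from a prior whose density $p$ is positive and continuous on $\Theta$. The prior need not be a product. Given $\mu$, each pull of arm $a$ returns an independent vector with law $\bigotimes_j\nu_{\mu_{aj}}$ and mean $\mu_a$. This includes the randomly generated Bernoulli instances in the experiments of \citet{elahi}. The model and the prior are fixed in all limits.

We write $x\succeq y$ for the coordinatewise order, $x\succ y$ if also $x\ne y$, and $\|\cdot\|$ for the maximum norm. Arm $b$ dominates $a$ if $\mu_b\succ\mu_a$, and $S^*=S^*(\mu)$ is the set of undominated arms. Put $G_a(\mu)=\max_{b\ne a}\min_j(\mu_{bj}-\mu_{aj})$. The loss $\ell_a(\mu)$ of a pull is either the \emph{violation} $\ind{a\notin S^*}$ or the \emph{gap} $\Delta_a=(G_a)_+$. To treat both together, set
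\[
q=2,\quad \lambda(t)=\ind{t\ge0}\quad\text{for violations},\qquad\qquad q=1,\quad\lambda(t)=t_+\quad\text{for gaps}.
\]
Then $\ell_a\le\lambda(G_a)$, with equality when $G_a\ne0$. A policy may randomize and may know the prior. It pulls arms $A_1,\dots,A_T$ and outputs a set $\widehat S$. We study
\[
R(T,\eps)=\inf\Big\{\E\sum_{t=1}^T\ell_{A_t}(\mu)\ :\ \PP(\widehat S\ne S^*)\le\eps\Big\},
\]
written $\Rv$ or $\Rg$ according to the loss. Both the expectation and the probability average over the prior. In particular, $R(T,1)$ is the optimal Bayes regret.

Three kinds of integrals describe $R(T,\eps)$. The first is the cost of certifying one arm. Let $D(x,y)=\sum_j\kl(x_j,x_j\vee y_j)$ be the divergence needed to raise the vector $x$ above $y$, and set
\[
J(\mu)=\min_{a\in S^*}\sum_{b\notin S^*}\frac{\ell_b(\mu)}{D(\mu_b,\mu_a)}.
\]
Let $\Cv$ and $\Cg$ be the values of $\E J(\mu)$ for the two losses. The summands have the form found by \citet{lr} and \citet{bk}, and a minimum over correct answers appears in the pure-exploration theory of \citet{dk}.

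The second integral, used only for $d=2$, measures instances whose best arm is duplicated. Let $\mu_{-b}$ denote $\mu$ without row $b$, let $E_{ab}=\{\mu:\mu_a=\mu_b\succ\mu_c\text{ for all }c\ne a,b\}$, and set
\begin{equation}\label{eq:dup}
\Cd=\frac\pi4\sum_{a\ne b}\int_{E_{ab}}\sqrt{V(\mu_{a1})V(\mu_{a2})}\;p(\mu)\,d\mu_{-b}.
\end{equation}
The third measures the walls across which the Pareto set changes. Let $W_{abj}$ be the set of instances in which $\mu_{bi}>\mu_{ai}$ for all $i\ne j$ and no Pareto-optimal arm other than $b$ dominates $a$. On $W_{abj}$ we have $a\in S^*$ exactly when $\mu_{aj}>\mu_{bj}$. Let $\mu_{-aj}$ denote $\mu$ without the entry $\mu_{aj}$, let $F_{abj}=W_{abj}\cap\{\mu_{aj}=\mu_{bj}\}$, and set
\begin{equation}\label{eq:wall}
\Gamma_k=\sum_{a\ne b}\sum_{j=1}^d\int_{F_{abj}}V(\mu_{bj})^{k/2}\,p(\mu)\,d\mu_{-aj},\qquad k=1,2.
\end{equation}
The sums in \eqref{eq:dup} and \eqref{eq:wall} are over ordered pairs. Both expressions are positive and finite.

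\section{Optimal Learning under Pareto-Violation Regret}

A learner avoids violations by playing any one undominated arm. The difficulty of finding one is measured by the margins
\[
m_a(\mu)=\min_{b\ne a}\|(\mu_a-\mu_b)_+\|,\qquad m(\mu)=\max_am_a(\mu),\qquad g(\mu)=\max_j\min_{a\ne b}|\mu_{aj}-\mu_{bj}|.
\]
The functions $m_a$, $m$ and $G_a$ are $2$-Lipschitz, and $m_a>0$ implies $a\in S^*$.

\begin{lemma}[Small margins are rare]\label{lem:geo}
\textup{(i)} We have $m\ge g$ and $\PP(g\le r)\le Cr^d$ for all $r>0$.
\textup{(ii)} If $a\in S^*$, then $\Delta_b\le\|(\mu_a-\mu_b)_+\|$ for every $b$.
\textup{(iii)} There are arms $a\ne b$ with $\|\mu_a-\mu_b\|\le Km$.
\end{lemma}

Lemma~\ref{lem:geo} gives $J\le Cm^{-q}$, so $0<\E J<\infty$ whenever $q<d$. The remaining case $q=d=2$, violations with two objectives, is called \emph{critical}.

The price of recovery involves one universal number. Observe a Brownian motion with unknown drift $u$ and unit variance up to a bounded stopping time $\tau$, and then guess the sign of $u$. Time is charged only when the drift is negative. Define
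\begin{equation}\label{eq:v}
v_H=\inf\int_{-H}^H\Big(\ind{u<0}\,\E_u\tau+\PP_u(\text{wrong guess})\Big)du,\qquad v=\sup_{H>0}v_H,
\end{equation}
where the infimum is over all such rules. Lemma~\ref{lem:testv} shows that $\frac12\le v<\infty$.

\begin{theorem}\label{thm:viol}
Let $T\to\infty$, and let $\eps=\eps_T\in(0,1]$ satisfy $\eps\sqrt T\to\infty$. Then
\[
\Rv(T,\eps)\sim
\begin{cases}
\Cd\log^2T+\dfrac{v^2\Gamma_1^2}{4\eps},&d=2,\\[3mm]
\Cv\log T+\dfrac{v^2\Gamma_1^2}{4\eps},&d\ge3.
\end{cases}
\]
For $\eps=1$ this regret is attained by Algorithm~\ref{alg:commit}, which does not use the prior.
\end{theorem}

The two terms add because they are incurred on different instances. The $\log T$ term comes from typical instances, the $\log^2T$ term from near duplicates, and the $1/\eps$ term from instances near a wall. We prove a lower bound localized to each of these regions. The matching policy can therefore pursue the two goals one after the other.

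Both stages use an elimination race in the style of \citet{auer}. The routine $\textsc{Race}(L)$ starts with all arms active and proceeds through the levels $r=1,\frac12,\frac14,\dots$. At level $r$ it pulls each active arm $\lceil L/r^2\rceil$ times and forms sample means $\hat\mu$ from these pulls alone. It discards every arm $a$ for which some active $b$ has $\hat\mu_b\succeq\hat\mu_a+r\one$. A comparison $(\{a,b\},j)$ between two surviving arms is \emph{open} if $|\hat\mu_{aj}-\hat\mu_{bj}|<r$, and \emph{closed} otherwise.

The \emph{safe policy} runs $\textsc{Race}(C_0\log T)$ until some objective has no open comparison, and then always plays the survivor leading in that objective. Here $C_0$ is a large constant depending on the family and on $I$. Certifying an arm through one objective is the idea of \citet{guan}. The safe policy has the optimal order of regret. Algorithm~\ref{alg:commit} obtains the optimal constant by separating a cheap pilot from an accurately sized verification, as \citet{jin} do for scalar bandits.

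\begin{algorithm}[h]
\caption{Committing to One Pareto-Optimal Arm}\label{alg:commit}
\DontPrintSemicolon
\KwIn{Horizon $T$ and the loss. Set $\xi=(\log T)^{-1/8}$ and $n_r=\lceil\xi^{-4}r^{-2}\rceil$. Set $r_{\min}=T^{-1/2}$ for violations and $r_{\min}=1/\log T$ for gaps.}
\textbf{Pilot.} At each level $r=1,\frac12,\dots$ with $r\ge r_{\min}$, pull every arm $n_r$ times and let $\hat\mu$ be the means of these pulls, projected onto $I$. Stop as soon as $m(\hat\mu)\ge r$. If this never happens, switch to the safe policy.\;
\textbf{Select.} Put $\bar\ell_b=\lambda(G_b(\hat\mu)+2\xi r)$. Among arms with $m_a(\hat\mu)\ge\sqrt\xi\,r$, let $\hat a$ minimize $\sum_{b\ne a}\bar\ell_b/D(\hat\mu_b,\hat\mu_a)$.\;
\textbf{Verify.} Pull $\hat a$ another $n_r\lceil\log T\rceil$ times. Pull each $b\ne\hat a$ another $n_r+\lceil(1+\xi^{1/4})\log(Tr^2)/D(\hat\mu_b,\hat\mu_{\hat a})\rceil$ times.\;
\textbf{Commit.} If all means of the verification pulls are within $2\xi r$ of $\hat\mu$, play $\hat a$ in all remaining rounds. Otherwise switch to the safe policy.\;
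\end{algorithm}

Algorithm~\ref{alg:recover} recovers the Pareto set. Two simultaneous near ties are rare, so all comparisons but one can be settled at negligible cost. If the last comparison matters, one of its two arms is already known to be Pareto optimal and can be sampled for free. What remains is to test whether a single mean lies below a known threshold, with regret incurred only if it does. This is the source of the one-sided cost in \eqref{eq:v}.

\begin{algorithm}[h]
\caption{Recovering the Pareto Set}\label{alg:recover}
\DontPrintSemicolon
\KwIn{Resolution $s$, a constant $M\ge1$, and the threshold tests of Lemma~\ref{lem:testv}(b) for violations or Lemma~\ref{lem:testg}(b) for gaps.}
Run $\textsc{Race}(C_0\log(1/s))$ until at most one comparison is open. If this happens at no level $r\ge s^{2/3}$, stop after those levels and output the survivors.\;
\If{the open comparison is $(\{a,b\},j)$ with $\hat\mu_{bi}>\hat\mu_{ai}$ for all $i\ne j$}{
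Pull $b$ another $\lceil Ms^{-2}\rceil$ times. Let $\hat y$ be their mean in objective $j$, projected onto $I$.\;
Test $\mu_{aj}$ against the threshold $\hat y$ using new pulls of $a$. Discard $a$ if the test declares ``below''.\;}
Output the survivors.\;
\end{algorithm}

We next compare Theorem~\ref{thm:viol} with the approach of \citet{elahi}. Their Pareto Thompson Sampling plays a uniformly random arm from the Pareto set of a posterior draw. Their separation $\kappa_t$ is the mean squared total-variation distance between the predictive reward laws of a uniformly random arm under two posterior draws of $S^*$, conditioned on the draws being different. They derive sublinear regret from the assumption that $\kappa_t\ge ct^{-\beta}$ on all histories, with $\beta<1$.

\begin{proposition}\label{prop:ts}
For every prior in our model there is $c>0$ such that the following hold.
\textup{(i)} Every policy has $\PP(\widehat S\ne S^*)\ge c/\sqrt T$.
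\textup{(ii)} Pareto Thompson Sampling, with or without a schedule of uniform exploration, has violation regret at least $c\sqrt T$.
\textup{(iii)} There are no $c'>0$ and $\beta<1$ such that $\kappa_t\ge c't^{-\beta}$ for all $t$ and all histories.
\end{proposition}

Part (i) shows that Theorem~\ref{thm:viol} covers every feasible error level except those of the boundary order $T^{-1/2}$. Part (ii) shows that posterior sampling of the Pareto set has polynomial regret in a problem whose optimal regret is polylogarithmic.

\section{Optimal Learning under Gap-Based Pareto Regret}

The gap loss is small precisely where dominance is hard to detect. Resolving a tie at distance $r$ takes about $r^{-2}$ pulls, but these now cost only about $r^{-1}$ in total. As a result the case $d=2$ is no longer critical, and the walls become much cheaper.

\begin{theorem}\label{thm:gap}
Let $d\ge2$, let $T\to\infty$, and let $\eps=\eps_T\in(0,1]$ satisfy $\eps\sqrt T\to\infty$. Then
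\[
\Rg(T,\eps)\sim\Cg\log T+\Gamma_2\log^2(1/\eps).
\]
For $\eps=1$ this regret is attained by Algorithm~\ref{alg:commit}, which does not use the prior.
\end{theorem}

The optimal gap regret is thus smaller by a factor of order $\log T$ than in the scalar theorem of \citet{lai87}. For bounded rewards and $\eps=1$, an upper bound of this order can also be obtained by integrating the bound of \citet{guan} with Lemma~\ref{lem:geo}(i). The order $\log^2T$ returns as soon as the Pareto set must be learned at a polynomial rate. Together, the two theorems say how much can be learned at no first-order cost.

\begin{corollary}\label{cor}
There are policies with regret $(1+o(1))R(T,1)$ and set error at most $\eps_T$ if and only if
\[
\begin{array}{ll}
\eps_T\log^2T\to\infty&\text{for violations with }d=2,\\
\eps_T\log T\to\infty&\text{for violations with }d\ge3,\\
\log(1/\eps_T)=o(\sqrt{\log T})&\text{for gaps with }d\ge2.
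\end{array}
\]
\end{corollary}

Although the violation loss is a function of the Pareto set, a policy that minimizes it can learn that set only at a logarithmic rate. The exact constants use the exponential family, but the orders of the upper bounds do not.

\begin{proposition}\label{prop:robust}
Let $d\ge2$, let the arms have arbitrary reward laws on $[0,1]^d$, and take any prior on these laws under which $\mu$ has a bounded density. There is $C$ such that, for $T\ge2$ and $C/\sqrt T\le\eps\le1$,
\[
\Rv(T,\eps)\le C\big((\log T)^{1+\ind{d=2}}+1/\eps\big),\qquad \Rg(T,\eps)\le C\big(\log T+\log^2(1/\eps)\big).
\]
\end{proposition}

After rescaling, this covers the Dirichlet categorical model of \citet{elahi}, whose prior parameters are at least one. There it gives gap regret $O(\log^2T)$ and set error $O(T^{-1/2})$ on the same run.

\section{A Worked Example}

Take two arms, two objectives, unit-variance Gaussian rewards and the uniform prior on $[0,1]^4$. Each of the four walls has mass $\frac12$, so $\Gamma_1=\Gamma_2=2$. Formula \eqref{eq:dup} gives $\Cd=\pi/2$. With $\delta=\mu_1-\mu_2$, the gap loss has $J=2\min(|\delta_1|,|\delta_2|)/(\delta_1^2+\delta_2^2)$ if $\delta_1\delta_2>0$, and $J=0$ otherwise. Hence
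\[
\Cg=8\int_0^1\!\!\int_0^u\frac{w(1-u)(1-w)}{u^2+w^2}\,dw\,du=8\int_0^1\frac{t(\frac12-\frac t6)}{1+t^2}\,dt=2\log2+\frac{\pi-4}3,
\]
and the two frontiers are
\[
\Rv(T,\eps)\sim\frac\pi2\log^2T+\frac{v^2}\eps,\qquad \Rg(T,\eps)\sim\Big(2\log2+\frac{\pi-4}3\Big)\log T+2\log^2\frac1\eps.
\]

\section{Conclusion}

Under smooth priors, the optimal Bayes regret of a multi-objective bandit is the sum of a cost of certifying one Pareto-optimal arm and a cost of recovering the Pareto set. We have computed both costs for violations and for gaps. The results are asymptotic with $K$ and $d$ fixed, and the algorithms are designed for their limiting constants, which they approach slowly. Open problems include the constants for dependent objectives, the boundary regime $\eps\asymp T^{-1/2}$, the numerical value of $v$, and whether an information-directed policy attains the frontier.

\appendix
\section{Technical Appendices}

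\subsection{Conventions and Proof of Lemma~\ref{lem:geo}}

Positive constants $c,C$ depend only on the model and the prior, and may change from line to line. Throughout, $\eta\in(0,\frac14)$, and a subscript $\eta$ allows dependence on it. A collection of entries of $\mu$ is \emph{generic} if they are distinct and interior to $I$. Almost every collection is generic. We often use that every dominated arm is dominated by a Pareto-optimal arm, and that the maximum defining a positive gap is attained at a Pareto-optimal arm.

Fix a compact interval $I'$ in the interior of the range of means that contains $I$ in its interior. We have
\[
\kl(x,y)=\int_x^y\frac{t-x}{V(t)}\,dt=(y-x)^2\int_0^1\frac{t\,dt}{V(x+t(y-x))},
\]
and the last integral is smooth and positive. On $I'$ this gives the following facts. First, $\kl(x,y)\sim(x-y)^2/(2V(y))$ uniformly as $x-y\to0$. Second, $\kl(w,x)\ge\kl(w,y)+\kl(y,x)$ for $w\le y\le x$. Third, $\sqrt{D(x,y)}$ is Lipschitz, is nondecreasing in $y$, and is within constant factors of $\|(y-x)_+\|$.

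For the mean $\bar X_n$ of $n$ draws from $\nu_x$ with $x\in I$, Chernoff's bound gives
\begin{equation}\label{eq:ch}
\PP_x(\bar X_n\le w)\le e^{-n\kl(w,x)}\quad(w\le x),\qquad \PP_x(|\bar X_n-x|\ge t)\le2e^{-cnt^2}\quad(0\le t\le|I|+1).
\end{equation}
The second bound is immediate for small $t$, and extends to the stated range by reducing $c$.

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
(i) The best arm in an objective attaining $g$ has margin at least $g$. If $g\le r$, then every column of $\mu$ has two entries within $r$ of each other. This set has volume at most $Cr^d$.

(ii) Otherwise the arm attaining $\Delta_b$ would exceed $\mu_a$ in every objective.

(iii) Each arm $a$ has an arm $f(a)\ne a$ with $\mu_{f(a)}\succeq\mu_a-m\one$. Take $a$ on a cycle of $f$ and put $b=f(a)$. Going around the cycle gives $\mu_a\succeq\mu_b-(K-1)m\one$.
\end{proof}

Integrating the tail in (i) shows, for $Z\in\{g,m\}$ and $r\le1$, that
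\begin{equation}\label{eq:mom}
\E Z^{-k}<\infty\quad(0<k<d),\qquad \E(Z\vee r)^{-2}\le C\log(2/r).
\end{equation}

We also need the local form of a wall. Fix a generic $z=\mu_{-aj}$, put $y=\mu_{bj}$, and write $(z,x)$ for the instance with $\mu_{aj}=x$. For $x$ near $y$, a third arm that dominates $a$ exceeds $y$ in objective $j$. Some Pareto-optimal arm other than $b$ then dominates $a$ as well. So the second condition defining $W_{abj}$ says that no third arm dominates $a$, and
\begin{equation}\label{eq:local}
\ind{(z,x)\in W_{abj}}\text{ is constant for $x$ near $y$.}
\end{equation}
Moreover, $\Delta_a\le(y-x)_+$ on $W_{abj}$, with equality for $x$ near $y$.

\subsection{A Change of Measure}

The next lemma is the argument of \citet{lr}, averaged over alternatives in the spirit of \citet{lai87}. Consider a procedure that reads an i.i.d. stream one observation at a time. The law of an observation is a product of members of the family, with mean vector $x$ having entries in $I$. The procedure may use independent side information whose law does not depend on $x$. Let $N$ be the number of observations read, and let $E$ be an event determined by what the procedure has seen.

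\begin{lemma}\label{lem:com}
Let $Q$ be a probability distribution on mean vectors $x'$ with entries in $I$ and $\sum_j\kl(x_j,x'_j)\le\kappa$. For all $\Lambda>0$,
\[
\PP_x\big(E,\ N\le(1-2\eta)\Lambda/\kappa\big)\le e^{(1-\eta)\Lambda}\int\PP_{x'}(E)\,Q(dx')+\frac C{\eta^2\Lambda}.
\]
\end{lemma}

\begin{proof}
The event depends on the stream only through its first $n=\lfloor(1-2\eta)\Lambda/\kappa\rfloor$ observations. Let $Z$ be their log-likelihood ratio of $x$ to $x'$. Under $x$ it has mean at most $(1-2\eta)\Lambda$ and variance at most $Cn\|x-x'\|^2\le C\Lambda$. Change measure on $\{Z\le(1-\eta)\Lambda\}$, apply Chebyshev's inequality to the complement, and average over $Q$.
\end{proof}

\subsection{Threshold Tests with One-Sided Sampling Cost}

A \emph{test at $y$} reads i.i.d. draws from $\nu_x$, may randomize, stops after a bounded number $N$ of draws, and declares $x$ to be below or above $y$. Write $\bar n(x)=\E_xN$, and let $\err(x)$ be its error probability. Brownian limits and curved stopping boundaries for sign tests go back to \citet{chernoff}, \citet{bickel} and \citet{lai88}. We prove the versions needed for our one-sided costs. For $s>0$, put
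\[
\phi_s(x)=s\,\ind{x<y}\,\bar n(x)+\err(x)/s.
\]

\begin{lemma}[Tests for violations]\label{lem:testv}
We have $\frac12\le v<\infty$, and the following hold.

\textup{(a)} If $r>0$ and $[y-r,y+r]\subset I$, then any tests at $y$, indexed by $s\to0$, satisfy $\liminf\int_{y-r}^{y+r}\phi_s\ge v\sqrt{V(y)}$.

\textup{(b)} For every $\eta$, all sufficiently small $s$ and all $y\in I$, there is a test at $y$ with $N\le C_\eta s^{-2}$ and
\[
\int_I\phi_s\le v\sqrt{V(y)}+\eta,\qquad\int_{I\cap\{|x-y|>C_\eta s\}}\phi_s\le\eta.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Block tests.} Fix $H,h>0$ and an integer $k\ge1$. Substitute $x=y+us\sqrt{V(y)}$. The integral of $\phi_s$ over $|u|\le H$ is $\sqrt{V(y)}$ times
\begin{equation}\label{eq:obj}
\int_{-H}^H\big(\ind{u<0}\,s^2\bar n+\err\big)\,du.
\end{equation}
A \emph{block test} reads at most $k$ whole blocks of $n=\lceil hs^{-2}\rceil$ draws. Let $v^{s,y}$ be the least value of \eqref{eq:obj} over block tests. Let $v_{H,h,k}$ be the infimum in \eqref{eq:v} over $\tau\in\{0,h,\dots,kh\}$. We claim that $v^{s,y}\to v_{H,h,k}$ as $s\to0$, uniformly in $y\in I$.

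Let $Z=sV(y)^{-1/2}\sum(X_i-y)$, summed over a block. The likelihood ratio of $x$ to $y$ for this block is $\exp(\theta_s(u)Z-\psi_s(u))$. Here $\theta_s(u)\to u$, because the natural parameter has derivative $1/V$, and $\psi_s(u)=n\kl(y,x)\to hu^2/2$. Both limits are uniform in $|u|\le H$ and $y$. Let $P_i^-(w)$ and $P_i^+(w)$ be the integrals of $\exp(\theta_s(u)w-i\psi_s(u))$ over $[-H,0]$ and $[0,H]$. Writing \eqref{eq:obj} as an expectation under $\nu_y$ gives a finite-horizon stopping problem, with value $v^{s,y}=f_0(0)$, where
\[
f_k=\min\{P_k^-,P_k^+\},\qquad f_i(w)=\min\big\{P_i^-(w),\ P_i^+(w),\ ns^2P_i^-(w)+\E_yf_{i+1}(w+Z)\big\}.
\]
The value $v_{H,h,k}$ obeys the same recursion with $u$, $hu^2/2$, $h$ and $\mathcal N(0,h)$ in place of $\theta_s$, $\psi_s$, $ns^2$ and the law of $Z$. Along any sequence with $s\to0$ and $y\in I$, the moment generating function of $Z$ converges everywhere to that of $\mathcal N(0,h)$. Also $0\le f_i(w)\le He^{2H|w|}$ for small $s$. Weak convergence and uniform integrability show, by backward induction, that each $f_i$ converges locally uniformly to its continuous Brownian counterpart. This proves the claim.

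\emph{Step 2: Part (a).} Given any test, round $N$ up to a whole number of blocks. If the test has not stopped after $k$ blocks, declare the side on which the sample mean lies. By \eqref{eq:ch}, this increases \eqref{eq:obj} by at most $Hns^2+C(kh)^{-1/2}$. So the lower limit of \eqref{eq:obj} is at least $v_H-Hh-C(kh)^{-1/2}$. Let $k\to\infty$, then $h\to0$, then $H\to\infty$. This proves (a), whether or not $v$ is finite. The same rounding of Brownian rules gives
\begin{equation}\label{eq:round}
v_{H,h,k}\le v+Hh+C(kh)^{-1/2}.
\end{equation}

\emph{Step 3: Screening.} Put $t=(x-y)/s$, so that $\phi_s\,dx\le(s^2\bar n+\err)\,dt$. All integrals are restricted to $x\in I$. Fix a power of two $B\ge1$. Let $\gamma$ decrease through the powers of two in $[B,1/s]$. At stage $\gamma$, take $\lceil s^{-2}\gamma^{-3/2}\rceil\le2s^{-2}\gamma^{-3/2}$ new draws. If their mean differs from $y$ by at least $s\gamma$, stop and declare its side.

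By \eqref{eq:ch}, a wrong declaration at stage $\gamma$ has probability at most $2\exp(-c\gamma^{-3/2}(\gamma+|t|)^2)$. For $|t|\ge2\gamma$, passing stage $\gamma$ without stopping has probability at most $2\exp(-c\gamma^{-3/2}t^2)$. The integrals of these bounds over their ranges of $t$ are at most $C\gamma e^{-c\sqrt\gamma}$. Hence the probabilities of reaching and of passing stage $\gamma$ have integrals at most $C\gamma$. For the first stage, use that $t$ ranges over an interval of length $|I|/s\le C\gamma$. The draws and declarations of the screening therefore contribute at most
\[
C\sum_{\gamma\ge B}\big(\gamma^{-1/2}+\gamma e^{-c\sqrt\gamma}\big)\le CB^{-1/2}
\]
to $\int_I\phi_s$. With $B=1$ and an arbitrary final declaration, we obtain a test with
\begin{equation}\label{eq:crude}
N\le Cs^{-2},\qquad\int_I\phi_s\le C.
\end{equation}
Part (a) now implies $v<\infty$.

\emph{Step 4: Part (b).} Run the screening. If it does not stop, run an optimal block test on new draws, with $H=2B/\min_I\sqrt V$. On $|t|\le2B$ the block test contributes at most $\sqrt{V(y)}\,v^{s,y}$. On $|t|>2B$ it contributes at most $C(kh+2)Be^{-c\sqrt B}$ for small $s$. Choose the product $kh$ large, then $B$ large, then $h$ small. Step~1 and \eqref{eq:round} give (b).

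\emph{Step 5: Positivity.} Let $0<u\le1$ and $t=\E_{-u}\tau$. The divergence between the stopped Brownian laws with drifts $-u$ and $u$ is $2u^2t$. By the Bretagnolle--Huber inequality, the two error probabilities sum to at least $\frac12e^{-2u^2t}\ge\frac12-t$. Integrating over $u$ gives $v_1\ge\frac12$.
\end{proof}

\begin{lemma}[Tests for gaps]\label{lem:testg}
Let $s\to0$ and $L=\log(1/s)$.

\textup{(a)} If $r>0$ and $[y-r,y+r]\subset I$, then any tests at $y$ with $\int_{y-r}^{y+r}\err\le sL$ satisfy
\[
\liminf L^{-2}\int_0^r\delta\,\bar n(y-\delta)\,d\delta\ge V(y).
\]

\textup{(b)} For every $\eta$, all sufficiently small $s$ and all $y\in I$, there is a test at $y$ with $N\le s^{-2}$, $\int_I\err\le C_\eta s$, and
\[
\bar n(y-\delta)\le(1+C\eta)\frac{2V(y)\log(\delta/s)}{\delta^2}+C_\eta\big(\delta^{-2}+L^{3/2}\big)\qquad(\delta\ge s,\ y-\delta\in I).
\]
\end{lemma}

\begin{proof}
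(a) Let $\delta\in[s^{1-\eta},1/L]$ and $x=y-\delta$. Apply Lemma~\ref{lem:com} with $E$ the declaration ``below'', $Q$ uniform on $(y,y+\delta/L]$, $\kappa=(1+\eta)\delta^2/(2V(y))$, and $\Lambda=\log(\delta/s)\ge\eta L$. Since $\int\PP_{x'}(E)\,dQ\le sL^2/\delta$, the bound is at most $L^2e^{-\eta\Lambda}+C/(\eta^2\Lambda)=o(1)$, uniformly in $\delta$. Thus
\[
\delta\,\bar n(y-\delta)\ge(1-3\eta)\big(1-o(1)-\err(y-\delta)\big)\frac{2V(y)\log(\delta/s)}\delta.
\]
The integral of $2\log(\delta/s)/\delta$ over this range is $(1-\eta^2-o(1))L^2$. The term containing $\err$ integrates to $O(L^2s^\eta)$. Let $\eta\to0$.

(b) Put $n_0=\lfloor s^{-2}\rfloor$. Inspect the sample mean at those times $n=\lceil n_0(1+\eta)^{-i}\rceil$, $i\ge0$, that are at least $L^{3/2}$. Declare ``below'' at the first inspection with
\[
\bar X_n\le y-w_n,\qquad w_n=\sqrt{(1+2\eta)V(y)\log(n_0/n)/n}.
\]
If there is none, declare ``above'' at time $n_0$. Since $w_n\le CL^{-1/4}$, we have $n\kl(y-w_n,y)\ge\frac{1+\eta}2\log(n_0/n)$ for small $s$. For $x>y$, the bound \eqref{eq:ch} and the three-point inequality for $\kl$ give
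\[
\err(x)\le\sum_n(n/n_0)^{(1+\eta)/2}e^{-cn(x-y)^2},
\]
where the sum is over inspection times. Its integral is at most $Cn_0^{-1/2}\sum_n(n/n_0)^{\eta/2}\le C_\eta s$. For $x<y$ we have $\err(x)\le\PP_x(\bar X_{n_0}>y)$, whose integral is at most $Cs$.

Now let $x=y-\delta$ with $\delta\ge s$, and put $n^*=\delta^{-2}[1+2(1+\eta)^2(1+2\eta)V(y)\log(\delta/s)]$. At an inspection time $n\ge n^*$ we have $\log(n_0/n)\le2\log(\delta/s)$, so $w_n\le\delta/(1+\eta)$ and $\PP_x(N>n)\le2e^{-c_\eta n\delta^2}$. The first inspection time is at most $3L^{3/2}$, and consecutive ones have ratio at most $1+2\eta$. Summing the tail gives $\bar n(x)\le(1+2\eta)n^*+3L^{3/2}+C_\eta\delta^{-2}$.
\end{proof}

\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:viol} and~\ref{thm:gap}}

Let $N_b$ be the number of pulls of $b$. Put $R_\mu=\sum_b\ell_b(\mu)\E_\mu N_b$ and $\rho(U)=\int_UR_\mu\,p(\mu)\,d\mu$, so that the Bayes regret is $\rho(\Theta)$. If $q<d$, let $\omega_T=\log T$ and let $\sigma_0$ be the measure $Jp\,d\mu$. In the critical case, let $\omega_T=\log^2T$ and let $\sigma_0(U)$ be \eqref{eq:dup} with the integrals restricted to $U$. Let $\sigma_{abj}(U)$ be the $(a,b,j)$ term of \eqref{eq:wall} restricted to $U$, with $k=1$ for violations and $k=2$ for gaps. Both theorems state that
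\begin{equation}\label{eq:goal}
R(T,\eps)\sim\sigma_0(\Theta)\,\omega_T+\Psi(\eps),
\end{equation}
where $\Psi(\eps)=v^2\Gamma_1^2/(4\eps)$ for violations and $\Psi(\eps)=\Gamma_2\log^2(1/\eps)$ for gaps.

\begin{lemma}[Local lower bounds]\label{lem:lb}
Let $U$ be open in $\Theta$, and consider any sequence of policies.

\textup{(a)} If $T\to\infty$ and $\rho(\Theta)\le\log^3T$, then $\liminf\rho(U)/\omega_T\ge\sigma_0(U)$.

\textup{(b)} For violations, if $s\to0$, then $\liminf\big[s\rho(U)+s^{-1}\PP(\widehat S\ne S^*,\,\mu\in U)\big]\ge v\,\sigma_{abj}(U)$.

\textup{(c)} For gaps, if $\PP(\widehat S\ne S^*)\le\eps\to0$, then $\liminf\rho(U)/\log^2(1/\eps)\ge\sigma_{abj}(U)$.

In \textup{(b)} and \textup{(c)}, each policy may make any bounded, possibly random, number of pulls.
\end{lemma}

\begin{proof}
(a) We may pass to a sparse subsequence along which the lower limit is attained. The density $p$ is bounded below. By Markov's inequality and the Borel--Cantelli lemma, we may therefore assume that for almost every $\mu$, almost every $\mu_{-b}$, and all large $T$,
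\begin{equation}\label{eq:markov}
R_\mu\le\log^4T,\qquad\int_{I^d}R_{(\mu_{-b},x)}\,dx\le\log^4T.
\end{equation}

\emph{The case $q<d$.} Fix a generic $\mu$ satisfying \eqref{eq:markov} for all $b$. At least one of the events $E_a=\{N_a\ge T/K\}$ occurs. For $a\notin S^*$ we have $\ell_a(\mu)>0$, so $\PP_\mu(E_a)\to0$. Now let $a\in S^*$, $b\notin S^*$ and $h=1/\log T$. Replace $\mu_b$ by a vector drawn from the uniform law $Q$ on $(\mu_a\vee\mu_b)+[h,2h]^d$. In every resulting instance $\mu'$, arm $a$ has loss at least $h$. Hence $\int\PP_{\mu'}(E_a)\,dQ\le K\log^4T/(Th^{d+1})$. Apply Lemma~\ref{lem:com} to the rewards of arm $b$, with $\kappa=(1+\eta)D(\mu_b,\mu_a)$ and $\Lambda=\log T$. It gives
\[
\PP_\mu\big(E_a,\ N_b\le(1-3\eta)\log T/D(\mu_b,\mu_a)\big)\to0.
\]
With probability tending to one, there is thus an $a\in S^*$ for which every $b\notin S^*$ exceeds this number of pulls. So $\liminf R_\mu/\log T\ge J(\mu)$, and Fatou's lemma applies.

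\emph{The critical case.} The regions $\{\mu_a\succ\mu_b\succ\mu_c\text{ for all }c\ne a,b\}$ are disjoint for distinct ordered pairs $(a,b)$, so their contributions add. Fix $(a,b)$ and a generic $z=\mu_{-b}$ satisfying \eqref{eq:markov}, such that the instance $\mu^0$ with $\mu_b=\mu_a$ lies in $E_{ab}\cap U$. Consider the instances
\begin{equation}\label{eq:u}
\mu_{bj}=\mu_{aj}-\sqrt{V(\mu_{aj})}\,u_j,\qquad j=1,2,
\end{equation}
where $u\in(0,\infty)^2$ has Euclidean length $|u|\in[T^{-1/2+\eta},1/\log T]$. For large $T$ they lie in $U$ and in the region of $(a,b)$.

Let $Q$ be uniform on $\mu_a+(0,h]^2$ with $h=|u|/\log T$. Under these alternatives $b$ is the only Pareto-optimal arm. So $E=\{N_b\le T/2\}$ satisfies $\int\PP_{\mu'}(E)\,dQ\le2\log^6T/(T|u|^2)$. Apply Lemma~\ref{lem:com} with $\kappa=(1+\eta)|u|^2/2$ and $\Lambda=\log(T|u|^2)\ge2\eta\log T$. Its bound tends to zero uniformly in $u$, and $\Lambda/\kappa\le T/2$ for large $T$. Therefore
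\[
R_\mu\ge\E_\mu N_b\ge(1-3\eta-o(1))\frac{2\log(T|u|^2)}{|u|^2}.
\]
In polar coordinates, the fraction integrates to
\begin{equation}\label{eq:polar}
\pi\int_{T^{-1/2+\eta}}^{1/\log T}\log(Tr^2)\frac{dr}r=\frac\pi4\big(1-4\eta^2-o(1)\big)\log^2T.
\end{equation}
The Jacobian is $\sqrt{V(\mu_{a1})V(\mu_{a2})}$, and $p(\mu)\to p(\mu^0)$ uniformly in $u$. Apply Fatou's lemma in $z$, sum over $(a,b)$, and let $\eta\to0$.

(b), (c) Fix a generic $z=\mu_{-aj}$ with $(z,y)\in F_{abj}\cap U$, where $y=\mu_{bj}$. By \eqref{eq:local}, there is $r>0$ such that $|x-y|\le r$ implies $(z,x)\in W_{abj}\cap U$, $\Delta_a=(y-x)_+$ and $p(z,x)\ge(1-\eta)p(z,y)$. Given $z$, the policy is a test at $y$. Its draws are the rewards of $a$ in objective $j$, all other rewards serve as randomization, and it declares ``above'' if $a\in\widehat S$. For $|x-y|\le r$, an error of this test implies $\widehat S\ne S^*$.

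Part (b) follows from Lemma~\ref{lem:testv}(a) and Fatou's lemma in $z$. For (c), we have $\iint\PP_{(z,x)}(\widehat S\ne S^*)\,dx\,dz\le C\eps$. Along a sparse subsequence, almost every $z$ therefore eventually satisfies the hypothesis of Lemma~\ref{lem:testg}(a) with $s=\eps$. Fatou's lemma applies again.
\end{proof}

The finite measures $\sigma_0$ and $\sigma_{abj}$ are mutually singular. Indeed, $\sigma_{abj}$-almost every instance has exactly one pair of equal entries. This pair identifies $\{a,b\}$ and $j$, and the other objectives identify the order of $a$ and $b$. In contrast, $\sigma_0$-almost every instance has no such pair, or two in the critical case. By inner regularity, there are disjoint compact sets, and hence disjoint open sets $U_0$ and $U_{abj}$, that carry at least a fraction $1-\eta$ of the respective measures. Let $U_1=\bigcup U_{abj}$. For violations, summing Lemma~\ref{lem:lb}(b) gives
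\begin{equation}\label{eq:lag}
\liminf_{s\to0}\big[s\rho(U_1)+s^{-1}\PP(\widehat S\ne S^*)\big]\ge(1-\eta)v\Gamma_1.
\end{equation}

Take policies with set error at most $\eps_T$. Passing to subsequences, assume that $\eps_T$ either tends to zero or is bounded below, and that $\rho(\Theta)\le\log^3T$ holds either always or never.

If $\eps_T\to0$, then $\rho(U_1)\ge(1-2\eta-o(1))\Psi(\eps_T)$. This follows from \eqref{eq:lag} with $s=2\eps_T/(v\Gamma_1)$ for violations, and from Lemma~\ref{lem:lb}(c) for gaps. Otherwise $\Psi(\eps_T)=o(\omega_T)$. If $\rho(\Theta)\le\log^3T$, then $\rho(U_0)\ge(1-\eta-o(1))\sigma_0(\Theta)\omega_T$ by Lemma~\ref{lem:lb}(a). Otherwise $\omega_T=o(\rho(\Theta))$. Since $\rho(\Theta)\ge\rho(U_0)+\rho(U_1)$, in all four cases
\[
\liminf\frac{\rho(\Theta)}{\sigma_0(\Theta)\omega_T+\Psi(\eps_T)}\ge1-2\eta.
\]
Letting $\eta\to0$ proves the lower bound in \eqref{eq:goal}.\qed

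\subsection{Analysis of the Race and the Safe Policy}

Call a run of $\textsc{Race}(L)$, $L\ge1$, \emph{accurate} if every sample mean at every level $r$ is within $r/4$ of the true mean. By \eqref{eq:ch}, each level fails this with probability at most $Ce^{-cL}$. Choose $C_0$ so that $cC_0\ge4$.

In an accurate run, no Pareto-optimal arm is discarded, every closed comparison has the correct strict sign, and every comparison with true difference at least $2r$ is closed. An arm active at a level $r<1$ survived level $2r$ against all Pareto-optimal arms, so its gap is at most $3r$. Summing over levels, for either loss,
\begin{equation}\label{eq:race}
\text{an accurate run has regret at most $CLr^{-q}$ through level $r$.}
\end{equation}

The safe policy visits $O(\log T)$ levels, so its race is inaccurate with probability $O(1/T)$. An accurate race stops no later than the first level $r\le g/2$. The selected arm then strictly beats every other survivor in one objective. The survivors include $S^*$, so this arm is Pareto optimal. Hence the safe policy satisfies
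\begin{equation}\label{eq:safe}
R_\mu\le C\min\{T,\ g^{-q}\log T\}.
\end{equation}

\subsection{Analysis of Algorithm~\ref{alg:commit}}

\begin{lemma}\label{lem:commit}
The Bayes regret of Algorithm~\ref{alg:commit} is at most $(1+o(1))\sigma_0(\Theta)\omega_T$.
\end{lemma}

\begin{proof}
Let $T$ be large. We let the pilot and the verification run to completion and let the final phase last $T$ rounds, which can only increase regret. Fix $\mu$, let $\hat r$ be the last pilot level, and put $\bar m=m\vee r_{\min}$. Let $\mathcal G$ be the event that all pilot means at each level $r$ are within $\xi r$ of $\mu$, and all verification means are within $\xi\hat r$ of $\mu$. By \eqref{eq:ch},
\[
\PP_\mu(\mathcal G^c)\le\zeta_T:=C(\log T)\exp(-c\xi^{-2}),
\]
which is smaller than any power of $1/\log T$. If the pilot stops and $\mathcal G$ holds, the verification succeeds. In that case $\hat a\in S^*$, because $m_{\hat a}(\mu)\ge(\sqrt\xi-2\xi)\hat r>0$.

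\emph{Step 1: Pilot and inaccurate runs.} At a level $r\le m/2$, the pilot stops if its means are within $r/2$ of $\mu$. This has conditional probability at least $31/32$, so $\E_\mu\hat r^{-4}\le C\bar m^{-4}$. The pilot, together with $n_{\hat r}+1$ verification pulls of each arm, therefore costs at most $C\xi^{-4}\bar m^{-2}$ in expectation. The rule selecting $\hat a$ ensures $D(\hat\mu_b,\hat\mu_{\hat a})\ge c\xi\hat r^2$, so the verification always uses at most $C\hat r^{-2}\log^2T$ pulls. By Cauchy--Schwarz, its expected cost on $\mathcal G^c$ is at most $C\sqrt{\zeta_T}\,\bar m^{-2}\log^2T\le C\bar m^{-2}$.

\emph{Step 2: Wrong commitments.} Condition on the pilot, write $r=\hat r$, and suppose that some arm $b$ dominates $\hat a$. We claim that the verification succeeds with probability at most $1/(Tr^2)$.

If $\|\mu_{\hat a}-\hat\mu_{\hat a}\|>3\xi r$, success requires a particular verification mean of $\hat a$ to err by at least $\xi r$. This has probability at most $2\exp(-c\xi^{-2}\log T)\le1/T$. Otherwise $\mu_b\succeq\hat\mu_{\hat a}-3\xi r\one$. Success requires the mean of the $n$ verification pulls of $b$ to be coordinatewise at most $\hat\mu_b+2\xi r\one$. By \eqref{eq:ch} and the independence of the objectives, this has probability at most $\exp(-nD(\hat\mu_b+2\xi r\one,\mu_b))$. The monotonicity and Lipschitz property of $\sqrt D$ give
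\[
D(\hat\mu_b+2\xi r\one,\mu_b)\ge D(\hat\mu_b+2\xi r\one,\hat\mu_{\hat a}-3\xi r\one)\ge(1-C\sqrt\xi)D(\hat\mu_b,\hat\mu_{\hat a}).
\]
Since $(1+\xi^{1/4})(1-C\sqrt\xi)\ge1$, the claim follows. Wrong commitments thus cost at most $C\E_\mu\hat r^{-2}\le C\bar m^{-2}$.

By \eqref{eq:mom}, the Bayes cost of Steps 1 and 2 is $O(\sqrt{\log T})$ for $d\ge3$, and $O(\sqrt{\log T}\log(1/r_{\min}))$ for $d=2$. In every case this is $o(\omega_T)$.

\emph{Step 3: The safe policy.} On $\mathcal G$, a level $r$ at which the pilot does not stop has $m<3r$. So on $\mathcal G$ the safe policy is called only if $m\le6r_{\min}$. It uses new samples, so by \eqref{eq:safe} it costs at most
\[
C\big(\zeta_T+\ind{m\le6r_{\min}}\big)\min\{T,\ g^{-q}\log T\}.
\]
The part containing $\zeta_T$ has expectation $o(1)$ by \eqref{eq:mom}. For violations, the other part has expectation at most $CT\cdot T^{-d/2}=O(1)$. For gaps it has expectation $o(\log T)$ by dominated convergence.

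\emph{Step 4: The main term.} The only remaining cost is at most $(1+\xi^{1/4})\Phi$, where
\[
\Phi=\log(T\hat r^2)\sum_{b\notin S^*}\frac{\ell_b(\mu)}{D(\hat\mu_b,\hat\mu_{\hat a})}
\]
if the pilot stops and $\mathcal G$ holds, and $\Phi=0$ otherwise. On that event $\ell_b(\mu)\le\bar\ell_b$ and $cm\le\hat r\le2m$. Compare $\hat a$ with an arm $a$ having $m_a(\hat\mu)\ge\hat r$. For violations, use $\bar\ell_b\le1$. For gaps, Lemma~\ref{lem:geo}(ii) applied to $\hat\mu$ gives $\bar\ell_b\le3\|(\hat\mu_a-\hat\mu_b)_+\|$. In both cases
\begin{equation}\label{eq:dom}
\Phi\le C\hat r^{-q}\log T\le C\bar m^{-q}\log T.
\end{equation}
Fix a generic $\mu$ and let $T\to\infty$. Uniformly on the event above, $\hat\mu\to\mu$ and $\bar\ell_b\to\ell_b(\mu)$, and eventually every arm of $S^*$ is eligible in the selection step. So $\limsup\E_\mu\Phi/\log T\le J(\mu)$. If $q<d$, the reverse Fatou lemma, with \eqref{eq:dom} and \eqref{eq:mom}, finishes the proof.

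\emph{Step 5: The critical case.} By Lemma~\ref{lem:geo}(iii), the sets $\{\|\mu_a-\mu_b\|\le Km\}$ with $a<b$ cover $\Theta$. Fix one of them and use the coordinates $z=\mu_{-b}$ and $\delta=\mu_a-\mu_b$. On this set, \eqref{eq:dom} gives $\Phi\le C\min\{T,\|\delta\|^{-2}\}\log T$. The integral of $\E_\mu\Phi$ over $\delta$ is therefore $O(\log^2T)$, uniformly in $z$. The part outside $T^{-1/2}\le\|\delta\|\le1/\log T$ is $o(\log^2T)$. Fix a generic $z$ and let $\delta$ lie in this range.

Suppose that $a$ does not dominate all arms other than $a$ and $b$. Then some third arm is undominated within $z$, and its margin stays bounded below as $\delta\to0$. Hence $\Phi=O(\log T)$, with a constant depending on $z$, and the integral is $o(\log^2T)$.

Otherwise the instance $\mu^0$ with $\delta=0$ lies in $E_{ab}$. For large $T$ we have $\hat a\in S^*\subset\{a,b\}$ and $m=\|\delta\|$, and the other arms contribute $O(\log T)$ to $\Phi$. The pair contributes only if $\delta\succ0$ or $-\delta\succ0$, and then $\hat a$ is the dominating arm. The estimates err by at most $2\xi\|\delta\|$. In the coordinates \eqref{eq:u}, the pair therefore contributes at most
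\[
(1+o(1))\frac{2\log(T|u|^2)+C}{|u|^2}.
\]
As in \eqref{eq:polar}, the two quadrants together give at most $\big(\frac\pi2+o(1)\big)\sqrt{V(\mu_{a1})V(\mu_{a2})}\,p(\mu^0)\log^2T$. Apply the reverse Fatou lemma in $z$ and sum over $a<b$. This yields $\limsup\E\Phi/\log^2T\le\Cd$.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:recover}}

\begin{lemma}\label{lem:recover}
For every $\eta$ and all sufficiently small $\eps$, Algorithm~\ref{alg:recover} can be tuned to use at most $C_\eta\eps^{-2}$ pulls, with set error at most $\eps$ and Bayes regret at most $(1+\eta)\Psi(\eps)$.
\end{lemma}

\begin{proof}
Fix $\eta$ and $M$, let $s\to0$, and put $L=\log(1/s)$. The algorithm always uses $O(s^{-2})$ pulls.

\emph{Step 1: The race is negligible.} The race is inaccurate with probability $O(s^3)$, which contributes $O(s)$ to the regret. Let $w$ be the second smallest of the numbers $|\mu_{aj}-\mu_{bj}|$, over $a<b$ and $j$. Two distinct comparisons are linearly independent forms in $\mu$, so $\PP(w\le r)\le Cr^2$. An accurate race stops no later than the first level $r\le w/2$. It runs out of levels only if $w\le4s^{2/3}$, which has probability $O(s^{4/3})$. By \eqref{eq:race}, its Bayes regret is at most $CL\,\E(w\vee s^{2/3})^{-q}$. This is $O(L^2)=o(1/s)$ for violations, and $O(L)=o(L^2)$ for gaps.

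\emph{Step 2: Reduction to one test.} Suppose that the race is accurate and stops with at most one open comparison. Let a survivor $a$ be dominated by a Pareto-optimal arm $b$, which also survives. If all comparisons between them were closed, $a$ would have been discarded. So one of them, say in objective $j$, is the open comparison. The other $d-1\ge1$ are closed and favor $b$. The algorithm therefore runs its test with this triple $(a,b,j)$.

It follows that the output is correct if no test is run. It also follows that, if a test is run with $(a,b,j)$, then $\mu\in W_{abj}$ and all survivors other than $a$ are Pareto optimal. In particular, pulls of $b$ are free.

Write $x=\mu_{aj}$, $y=\mu_{bj}$, $z=\mu_{-aj}$ and $f_z(x)=p(z,x)\ind{(z,x)\in W_{abj}}$. By \eqref{eq:local}, the bounded function $f_z$ is continuous at $y$ for generic $z$. The last stage uses new samples. So we may bound its regret and error by running it for every triple, integrating against $f_z(x)\,dx\,dz$, and summing. The law of $\hat y$ depends only on $y$, and $\E(\hat y-y)^2\le Cs^2/M$. Each pull of $a$ costs at most $\lambda(y-x)$. The output is wrong only if the test at $\hat y$ errs or $x$ lies between $y$ and $\hat y$.

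\emph{Step 3: Gaps.} Take $M=1$. By Lemma~\ref{lem:testg}(b) and Step~1, the set error is at most $C_\eta s$. Put $\delta=\hat y-x$ and $h=|\hat y-y|$, so that $(y-x)_+\le(\delta+h)_+$. The range $\delta<s$ contributes at most $C(s+h)^2s^{-2}$ to the regret. On $\delta\ge s$, the term $h$ contributes at most $Ch\int_{\delta\ge s}\bar n\le C_\eta h/s$. Both have bounded expectation. The rest is at most
\[
(1+C\eta)V(\hat y)\int_s^{|I|}f_z(\hat y-\delta)\frac{2\log(\delta/s)}\delta\,d\delta+C_\eta L^{3/2},
\]
where $f_z=0$ outside $I$. The measure $2L^{-2}\log(\delta/s)\,d\delta/\delta$ on $[s,|I|]$ converges weakly to a unit mass at zero, and $\hat y\to y$ in probability. By bounded convergence, the total regret is at most $(1+C\eta+o(1))\Gamma_2L^2$. Take $s=\eps/C_\eta$, so that $L\sim\log(1/\eps)$, and reduce $\eta$.

\emph{Step 4: Violations.} Let $\phi_s$ refer to the test at $\hat y$. Given $\hat y$, the sum of $s$ times the regret of the last stage and $1/s$ times its error probability is at most
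\[
\phi_s(x)+C_\eta s^{-1}\ind{x\text{ lies between $y$ and }\hat y}.
\]
The second term has expected integral at most $C_\eta/\sqrt M$, which is at most $\eta$ for a large $M$. By Lemma~\ref{lem:testv}(b),
\[
\int_If_z\phi_s\le\big(v\sqrt{V(\hat y)}+\eta\big)\sup_{|x-\hat y|\le C_\eta s}f_z(x)+C\eta.
\]
Let $R_s$ and $e_s$ be the Bayes regret and set error of the algorithm. Bounded convergence and Step~1 give $\limsup(sR_s+e_s/s)\le v\Gamma_1+C\eta$.

Let $(\alpha,\alpha')$ be a limit point of $(sR_s,e_s/s)$. The lower bound \eqref{eq:lag} holds for every value of its parameter $\eta$. Applied at the scale $ts$, it gives $t\alpha+\alpha'/t\ge v\Gamma_1$ for all $t>0$. Hence $4\alpha\alpha'\ge v^2\Gamma_1^2$, while $\alpha+\alpha'\le v\Gamma_1+C\eta$. It follows that $(\alpha-\alpha')^2\le C\eta$. So for small $s$, both $sR_s$ and $e_s/s$ are at most $\bar\alpha=v\Gamma_1/2+C\sqrt\eta$. With $s=\eps/\bar\alpha$, the error is at most $\eps$ and the regret is at most $\bar\alpha^2/\eps$. Reducing $\eta$ completes the proof.
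\end{proof}

\subsection{Proof of the Upper Bounds in Theorems~\ref{thm:viol} and~\ref{thm:gap}, and of Corollary~\ref{cor}}

Fix $\eta$, and fix $\eps_0$ small enough for Lemma~\ref{lem:recover}. Run Algorithm~\ref{alg:recover} with target error $\min\{\eps_T,\eps_0\}$ and keep its output. For large $T$ it ends within the horizon, since $\eps_T\sqrt T\to\infty$. Use the remaining rounds to run Algorithm~\ref{alg:commit}, tuned for horizon $T$, on new samples. By Lemmas~\ref{lem:commit} and~\ref{lem:recover}, the regret is at most
\[
(1+o(1))\sigma_0(\Theta)\omega_T+(1+\eta)\big(\Psi(\eps_T)+\Psi(\eps_0)\big).
\]
Since $\Psi(\eps_0)$ is a constant and $\eta$ is arbitrary, this proves \eqref{eq:goal}.

For the corollary, apply \eqref{eq:goal} to $\max\{\eps_T,T^{-1/4}\}$ and use that $R(T,\eps)$ is nonincreasing in $\eps$. This shows that $R(T,\eps_T)\sim R(T,1)$ exactly when $\Psi(\eps_T)=o(\omega_T)$, which is the stated condition.\qed

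\subsection{Proof of Proposition~\ref{prop:ts}}

Fix a triple $(a,b,j)$. By \eqref{eq:local}, there are $r>0$ and a set of $z=\mu_{-aj}$ of positive measure such that $(z,x)\in W_{abj}$ whenever $|x-\mu_{bj}|\le r$. Let $\mathcal H_t$ be the history before round $t$ under any policy. For $0<\delta\le r/\sqrt t$, the laws of $\mathcal H_t$ under $x=\mu_{bj}\pm\delta$ have divergence at most $Ct\delta^2\le C$. By the Bretagnolle--Huber inequality, any guess of whether $a\in S^*$ has error probabilities under these two instances summing to at least $c$. Integrate over $\delta$ and $z$. With $\pi_t=\PP(a\in S^*\mid\mathcal H_t)$, we obtain
\begin{equation}\label{eq:lecam}
2\,\E[\pi_t(1-\pi_t)]\ge\E\min\{\pi_t,1-\pi_t\}\ge c/\sqrt t.
\end{equation}
Taking $t=T+1$ proves (i).

Both a Thompson step and a uniform step play $a$ with probability at least $\pi_t/K$, independently of $\mu$ given $\mathcal H_t$. So round $t$ is a violation with probability at least $\E[\pi_t(1-\pi_t)]/K$. Summing \eqref{eq:lecam} proves (ii).

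For (iii), pull a uniformly random arm in every round, and let $h_t$ be the conditional entropy of $S^*$ given $\mathcal H_t$. Let $S,S'$ be independent posterior draws of $S^*$. Lemma~1 of \citet{elahi}, averaged over arms, states that at each history the next pull carries information at least $\frac12\kappa_t\PP(S\ne S'\mid\mathcal H_t)$ about $S^*$. The probability here is at least $2\pi_t(1-\pi_t)$. If $\kappa_t\ge c't^{-\beta}$, then \eqref{eq:lecam} gives $h_t-h_{t+1}=\Omega(t^{-\beta-1/2})$, and so $h_t\ge h_t-h_{2t}=\Omega(t^{1/2-\beta})$.

On the other hand, with probability $1-O(1/t)$ all sample means are accurate to $C\sqrt{\log t/t}$. Since the prior density is bounded, the empirical Pareto set is wrong with probability $O(\sqrt{\log t/t})$. Fano's inequality gives $h_t=O(t^{-1/2}\log^{3/2}t)$. The two bounds force $\beta\ge1$.\qed

\subsection{Proof of Proposition~\ref{prop:robust}}

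Lemma~\ref{lem:geo}(i) and the tail bound for $w$ use only the bounded density of $\mu$. The analysis of the race uses only the concentration of each sample mean, which Hoeffding's inequality supplies. By \eqref{eq:safe} and \eqref{eq:mom}, the safe policy therefore has Bayes regret $O(\omega_T)$. Step~1 of Lemma~\ref{lem:recover} and the reduction to a single triple $(a,b,j)$ in Step~2 also remain valid.

Replace the last stage of Algorithm~\ref{alg:recover} as follows. Pull $a$ and $b$ in pairs, and test the differences of their rewards in objective $j$ against the threshold $0$. These differences lie in $[-1,1]$ and have mean $\mu_{aj}-\mu_{bj}$, whose prior density is bounded. By Hoeffding's inequality they satisfy \eqref{eq:ch} with $\kl(x,y)=(x-y)^2/2$. The proofs of \eqref{eq:crude} and of Lemma~\ref{lem:testg}(b), with $V=1$, use the draws only through \eqref{eq:ch}.

Use the first of these tests for violations and the second for gaps. The algorithm then makes $O(s^{-2})$ pulls and has set error $O(s)$. Its regret is $O(1/s)$ for violations and $O(\log^2(1/s))$ for gaps. Take $s=c\eps$, and run the safe policy in the remaining rounds.\qed

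\end{document}
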